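# High dimension drives second-order regression models exactly to the edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with step size $\eta$ often ends at a minimum whose largest curvature $\lambda_{\max}$ is just below $2/\eta$. Agarwala, Pedregosa and Pennington proved this for a tuned two-parameter model. They observed it without tuning in large random quadratic regression models, and asked what sets the final deviation $2-\eta\lambda_{\max}$. We answer this question for their random model with $D$ datapoints and $P\gg D$ parameters. On an open set of initialization scales that does not depend on the dimensions, plain gradient descent sharpens past $2/\eta$, stabilizes itself, and converges to zero loss with deviation $O(1/D+\sqrt{(D+\log P)/P})$. At infinite width the deviation is positive and exponentially small in $D$, with an explicit base. The mechanism is a cascade of catapults, each removing a fixed fraction of the excess curvature. For a linear network, the same mechanism gives a vanishing deviation at a fixed ratio of datapoints to width.

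## 1 Introduction

A model that is linear in its parameters has a constant neural tangent kernel (NTK) (Jacot et al., 2018), and its curvature is unrelated to the step size. In trained networks, the curvature rises until it meets the stability threshold $2/\eta$ and then stays close to it (Cohen et al., 2021). Agarwala et al. (2023) found that models quadratic in their parameters already show both effects. With two parameters and an eigenvalue ratio tuned to $\epsilon\ll1$, they proved a final deviation of $O(\epsilon)$. Their simulations of random models suggested that high dimension can replace the tuning. They left the prediction of the deviation in those models open.

Later proofs of convergence close to the threshold mostly concern one oscillating mode, and the closeness comes from a small parameter or a special loss (Ahn et al., 2023; Song and Yun, 2023; Zhu et al., 2023; Gan, 2026). Near flat minima, convergence exactly at the threshold is known when $\eta$ equals a critical value (MacDonald et al., 2025; MacDonald and Vidal, 2026). General accounts describe self-stabilization (Damian et al., 2023), the averaged trajectory (Cohen et al., 2025; Berthier, 2026), or the curvature along the steps (Litman, 2026). For random polynomial equations, Montanari and Subag (2023) prove convergence of gradient descent in a nearly linear regime. As far as we know, none of these results produces a deviation that vanishes because the dimension grows.

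We first analyze a basic model in which many eigenvalues cross the threshold together, and prove that they return to it without overshooting. We then show that the random quadratic regression model obeys the basic model for all time. This gives our main result, Theorem 3.2: if sharpening carries the rescaled curvature to $2+\mu$ with $\mu>0$ small, then at infinite width

$$2-\eta\lambda_{\max}\approx\mu\left(\frac{1-\kappa}{1+\kappa}\right)^{D-2},$$

for an explicit $\kappa$ that always lies in $(0,1)$. Finally, we apply the same analysis to a neural network. No noise is added to the iterates, and all proofs are in the appendices.

## 2 Basic cascade model

### 2.1 Model definition

Set $\eta=1$. Let $z\in\mathbb R^D$ be the residual, and write the NTK as $(2+m)I-A$. The scalar $m$ is an excess curvature shared by all modes. The matrix $A\succ0$ records how far each mode lies below that level. Define

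$$E=|z|^2,\qquad V=z^\top Az,\qquad R=z^\top A^{-1}z,\qquad |w|_A^2=w^\top Aw.$$

Near the threshold, $z$ changes sign at each step. After removing this sign, the idealized dynamics are

$$\dot z=(m-A)z,\qquad \dot A=b\,zz^\top,\qquad \dot m=-\kappa bE. \tag{1}$$

An oscillation lowers its own eigenvalue, and it lowers all the others at relative rate $\kappa$.

We need a discrete version that tolerates errors. Fix $b>0$, $\kappa\in(0,1)$ and $a\in(0,1]$. Call $(z_t,A_t,m_t)_{t\ge0}$ an **$(\epsilon,C,s)$-cascade** if the following hold at every $t$ with $\sum_{i\le t}E_i\le s$:

- **(C0)** $0\prec A_t\preceq(2-a)I$.
- **(C1)** $z_{t+1}=-(1+m_t-A_t)z_t+f_t$, where for all $w$,
$$|w\cdot f_t|\le C\big(|w\cdot z_t|\,(V_t^{1/2}+E_t)+E_t|w|_{A_t}\big).$$
- **(C2)** $\pm(A_{t+1}-A_t-b\,z_tz_t^\top)\preceq\epsilon\, z_tz_t^\top+CE_tA_t$.
- **(C3)** $|m_{t+1}-m_t+\kappa bE_t|\le\epsilon E_t+CV_t$.

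### 2.2 Repeated catapults

Suppose that $z$ starts very small along a unit vector $w$ with $Aw\approx0$. Equation (1) then conserves $(m-w^\top Aw)^2+(1+\kappa)bE$. The residual grows and decays, and the eigenvalue along $w$ moves from $2+m$ to $2-m$. This is the catapult of Lewkowycz et al. (2020). It misses the edge by as much as it first exceeded it.

The other modes receive only the fraction $\kappa/(1+\kappa)$ of this drop. Their excess becomes $\rho m$, where

$$\rho=\frac{1-\kappa}{1+\kappa}.$$

Since $\kappa<1$, they remain unstable and a smaller catapult follows. The process continues while unused modes remain.

### 2.3 Edge of stability regime

In general the catapults overlap, and the eigenvalues have no useful gaps. We control them with the resolvent $R$, in the spirit of the barrier method of Batson et al. (2012). Under (1), the quantity $\Psi=m-\gamma R$ satisfies

$$\dot\Psi=(2\gamma-\kappa b)E+\gamma(b-2\gamma)R^2-2\gamma R\Psi .$$

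When $\kappa<1$ we can choose $\kappa b<2\gamma<b$, and then $\Psi$ stays positive. This argument survives discretization, with constants independent of the dimension.

**Theorem 2.1.** *There is $\epsilon_0(b,\kappa)>0$ such that, for all $\epsilon\le\epsilon_0$, $C$ and $s$, there is $\mu_0>0$, independent of $D$, with the following property. Every $(\epsilon,C,s)$-cascade with*

$$0<m_0\le\mu_0,\qquad bR_0\le m_0,\qquad E_0\le\mu_0m_0$$

*satisfies (C0)–(C3) and $m_t>0$ for all $t$. Moreover $\sum_tE_t\le4m_0/(\kappa b)$, so $z_t\to0$ and $(A_t,m_t)$ converges.*

When the unused modes are nearly degenerate, the catapults separate and we can count them.

**Theorem 2.2.** *After decreasing $\epsilon_0$ and $\mu_0$ independently of $D$, the following also holds. Fix $D\ge2$ and take a sequence of cascades as in Theorem 2.1, each with a stable limit: $A_\infty\succeq m_\infty I$. Suppose that, at suitably chosen times, their states converge to $(0,\bar A,\mu)$, where $\mu>0$ and $\bar A$ has rank one with nonzero eigenvalue at least $2\mu$. Then every limit point of the final deviation $\lambda_{\min}(A_\infty)-m_\infty$ equals*

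$$(1+O(\epsilon))\,(\rho+O(\epsilon))^{D-2}\mu,$$

*with implied constants depending only on $b$ and $\kappa$.*

## 3 Quadratic regression model

### 3.1 General model

Following Agarwala et al. (2023), let

$$z(\theta)=y+G\theta+\tfrac12Q(\theta,\theta)\in\mathbb R^D,\qquad J(\theta)=G+Q(\theta,\cdot),\qquad\theta\in\mathbb R^P.$$

The entries of $y$ and $G$ are $N(0,\sigma_z^2)$ and $N(0,\sigma_J^2)$. Each $Q_\alpha$ is symmetric, with $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. All these variables are independent. Gradient descent on $|z|^2/2$ is

$$\theta_{t+1}=\theta_t-\eta J_t^\top z_t,\qquad\theta_0=0.$$

The NTK is $JJ^\top$. At zero loss its nonzero eigenvalues are those of the Hessian. The natural parameters are

$$\lambda_0=\eta P\sigma_J^2>0,\qquad r=\eta\sqrt P\,|y|,\qquad\delta=\sqrt{(D+\log P)/P}.$$

Here $\lambda_0$ is the initial value of $\eta\lambda_{\max}$ up to $O(\delta)$. For large $D$, $r$ concentrates at $\eta\sigma_z\sqrt{DP}$.

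### 3.2 Sharpening dynamics

For small $\delta$, the residual at first stays nearly parallel to $y$. It follows the one-datapoint dynamics of Agarwala et al. with a semicircle spectrum. Let $\langle\cdot\rangle$ average over $\omega$ with density $\sqrt{4-\omega^2}/2\pi$ on $[-2,2]$. Starting from $\zeta_0=r$ and $\vartheta_0(\omega)=0$, define

$$\begin{gathered}
j_t=\sqrt{\lambda_0}+\omega\vartheta_t,\qquad T_t(k)=\langle\omega^kj_t^2\rangle,\qquad\tau_t=\lambda_0+\langle\vartheta_t^2\rangle,\\
\vartheta_{t+1}=\vartheta_t-\zeta_tj_t,\qquad\zeta_{t+1}=\zeta_t-\zeta_tT_t(0)+\tfrac12\zeta_t^2T_t(1).
\end{gathered}\tag{2}$$

In this phase $\eta JJ^\top$ has eigenvalue close to $T_t(0)$ along $y$. Its other $D-1$ eigenvalues are close to $\tau_t$. These modes sharpen as the parameters leave their initialization, although they carry almost no residual.

Call $(\lambda_0,r)$ **settled** if $\sum_t|\zeta_t|<\infty$ and $T_\infty(0)<2$. For such a point, define the excess

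$$\mu=\tau_\infty-2.$$

An **onset point** is a settled point with $\mu=0$. At an onset point, put

$$\kappa=\frac12\left(\langle\vartheta_\infty^2\rangle-\frac{\langle\vartheta_\infty j_\infty\rangle^2}{\langle j_\infty^2\rangle}\right),\qquad\rho=\frac{1-\kappa}{1+\kappa}.\tag{3}$$

**Lemma 3.1.** *The settled points form an open set on which $\mu$ is continuous. Every onset point has $0<\kappa<1$. There is a sequence of onset points converging to $(1,1)$, each in the closure of $\{\mu>0\}$, along which $\rho\to3/5$.*

The condition $\kappa<1$ therefore holds automatically. Near $(1,1)$ the initial curvature is about half the threshold.

### 3.3 Final deviation

**Theorem 3.2.** *Fix an onset point and $0<\epsilon<\min(\rho,1-\rho)$. There is an open neighborhood $U$ of that point such that every compact $\mathcal K\subset U\cap\{\mu>0\}$ admits constants $C,\delta_0>0$ with the following property.*

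*Let $D\ge2$ and $\delta\le\delta_0$. Outside an event of probability at most $1/P$, if $(\lambda_0,r)\in\mathcal K$, then gradient descent converges to a point of zero loss. Let $\lambda_{\max}$ and $\bar\lambda$ be the largest and the mean NTK eigenvalue there. Then*

$$0\le2-\eta\lambda_{\max}\le2-\eta\bar\lambda\le C\left(\frac1D+\delta\right),\tag{4}$$

*and*

$$(1-\epsilon)(\rho-\epsilon)^{D-2}\mu-o(1)\ \le\ 2-\eta\lambda_{\max}\ \le\ (1+\epsilon)(\rho+\epsilon)^{D-2}\mu+o(1).\tag{5}$$

*The terms $o(1)$ tend to zero with $\delta$, uniformly in $D$ and on $\mathcal K$. For compact $\mathcal K\subset U\cap\{\mu<0\}$, convergence also holds, and the deviation is $|\mu|+o(1)$.*

In particular, fix $(\eta P\sigma_J^2,\ \eta\sigma_z\sqrt{DP})\in U$ with $\mu\neq0$. Let $D\to\infty$ and $P/D\to\infty$, at any rates. Then

$$\eta\lambda_{\max}\longrightarrow\min(\tau_\infty,2)\quad\text{in probability}.$$

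Training time tends to infinity first, and $\mu$ stays fixed. By Lemma 3.1, the limit equals $2$ on a nonempty open set of initializations. The lower bound in (5) shows that large $D$ is necessary: for fixed $D$, the deviation stays positive even at infinite width.

## 4 Connection to neural networks

Consider a linear network with one hidden layer of width $N$, trained on $D$ orthonormal inputs with zero targets. Its residual is $z=Wg$, with $W\in\mathbb R^{D\times N}$ and $g\in\mathbb R^N$. This is a quadratic regression model with NTK $WW^\top+|g|^2I$.

For $D=1$ it is the catapult model, which Agarwala et al. (2023) use as an example without edge-of-stability behavior. With many datapoints it reaches the edge exactly, even at fixed $D/N$.

**Theorem 4.1.** *For each $b\in(1,2)$ there is $\mu_1>0$ with the following property. Initialize $W$ and $g$ with independent centered Gaussian entries of variances $b/(\eta N)$ and $b'/(\eta N)$. Let $N\to\infty$ with $D/N\to\alpha>0$. Suppose the initial excess $\mu=b(1+\sqrt\alpha)^2+b'-2$ satisfies $2\sqrt\alpha\le\mu\le\mu_1$. Then gradient descent converges to zero loss with probability tending to one, and the final $\eta\lambda_{\max}$ tends to $2$ in probability.*

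## 5 Discussion

### 5.1 Lessons from the cascade

Linear stability explains why the final curvature is at most $2/\eta$. The matching lower bound is a collective effect. Each oscillating mode stabilizes itself before it can stabilize the others, so the shared curvature approaches the threshold from above. Each additional datapoint allows one more catapult and multiplies the deviation by about $\rho$. The mechanism works for an unstructured Gaussian tensor, which confirms, in the wide regime, the suggestion that edge-of-stability behavior does not require a network architecture.

### 5.2 Future work

Theorem 3.2 has two limitations. First, it covers a neighborhood of the onset set, and we do not compute the size of that neighborhood. At the onset points that we exhibit, most of the sharpening occurs in the first step.

Second, at a small fixed ratio $D/P$, it bounds the limiting deviation by $O(\sqrt{D/P})$ but does not show that it is zero. Theorem 4.1 suggests that it is. A proof would need to rule out very small outliers above the moving edge of the NTK spectrum.

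## A Cascade model

Primes denote the next step. Constants in $\lesssim$, $O(\cdot)$ and $C$ may depend on the cascade parameters but not on $D$. Constants in terms written $O(\epsilon\,\cdot)$ depend only on $b$ and $\kappa$. We choose $\mu_0$ last.

### A.1 Proof of Theorem 2.1

Suppose that (C0)–(C3) hold at the current step, that $m\ge0$, and that $m,R\lesssim\mu_0$. By (C0) and Cauchy–Schwarz, $V\le2E\le4R$ and $E^2\le RV$. Hence (C1) gives $|f|\lesssim E$ and $|f|_{A^{-1}}\lesssim(RV)^{1/2}$.

Put $\tilde z=(1+m-A)z$. Applying (C1) with $w=\tilde z$,

$$E'-E=2mE-2V+|(m-A)z|^2+O(EV^{1/2}+E^2).\tag{6}$$

Since $|Az|^2\le(2-a)V$, it follows that

$$E'-E\le-\tfrac a2V+C(m+E)E.\tag{7}$$

By (C2), $A'\succeq(1-CE)(A+b_-zz^\top)$, where $b_-=b-\epsilon$. The Sherman–Morrison formula gives

$$\tilde z^\top(A+b_-zz^\top)^{-1}\tilde z=(1+m)^2R-2(1+m)E+V-\frac{b_-((1+m)R-E)^2}{1+b_-R}.$$

Including $f$ adds $O(RV^{1/2})\le\epsilon R^2+CV$. For small $\mu_0$ we obtain

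$$R'-R\le(2+\epsilon)mR-(b-3\epsilon)R^2-(2-\epsilon)E+CV.\tag{8}$$

Let $\gamma=(1+\kappa)b/4$. Choose $\epsilon_0$ so that, for $\epsilon\le\epsilon_0$,

$$b-3\epsilon\ge(2+\epsilon)\gamma,\qquad(2-\epsilon)\gamma\ge\kappa b+2\epsilon,\qquad4\epsilon\le\kappa b.$$

Define $\Psi=m-\gamma R-\Gamma E$ and $\Phi=m+\Gamma E$. Take $\Gamma$ so large that the term $\Gamma aV/2$ from (7) absorbs the multiples of $V$ from (C3) and (8). Substitute $m=\Psi+\gamma R+\Gamma E$ in (8). For small $\mu_0$,

$$\Psi'\ge\big(1-(2+\epsilon)\gamma R\big)\Psi,\qquad\Phi'\le\Phi-\tfrac12\kappa bE.\tag{9}$$

Initially $\Psi_0>0$ and $\Phi_0\le2m_0$. Suppose that $\Psi_t>0$ and

$$\Phi_t+\tfrac12\kappa b\sum_{i<t}E_i\le2m_0.$$

Then $\gamma R_t+\Gamma E_t<m_t\le2\mu_0$ and $\sum_{i\le t}E_i\le s$. Thus (9) applies at time $t$ and propagates both inequalities. Finally, the increments of $A$ and $m$ are $O(E)$, so they are summable. ∎

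### A.2 Proof of Theorem 2.2

We pass to subsequences freely, and $o(1)$ refers to the sequence of cascades. We prove the following by induction on $k\le D$.

**$H_k$:** there are times $t_k$ at which the states converge to $(0,\bar A,M)$, where $M>0$, $\bar A$ has rank $k$, and its nonzero eigenvalues are at least $2M$.

Statement $H_1$ is assumed. Given $H_k$, write $z=u+x$ with $u\in Z:=\operatorname{range}\bar A$ and $x\in Z^\perp$. Put $S_t=\sum_{t_k\le i<t}E_i$.

#### Phase one: a single new direction

The matrix $1+M-\bar A$ expands $Z^\perp$ by $1+M$ and has norm at most $1-M$ on $Z$. While $S_t\le\sigma$, we have

$$z'=-(1+M-\bar A)z+O(\sigma^{1/2}+o(1))|z|.$$

Fix $\sigma$ sufficiently small in terms of $M$. Then $q=|x|^2-|u|^2$ satisfies $q'-q\ge ME/2$, so

$$\tfrac M2S_t\le q_t+o(1)\le E_t+o(1).\tag{10}$$

If $k=D$, then $q_t\le0$, and (10) gives $S_\infty=o(1)$. The final deviation then tends to $\lambda_{\min}(\bar A)-M$.

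If $k<D$, then $\lambda_{\min}(A)-m$ must rise from $-M+o(1)$ to a nonnegative value. Its increments are $O(E)$, so for small $\sigma$ there is a first time $t^*$ with $S_{t^*}\ge\sigma$. Since $|z'|\lesssim|z|$, we have $t^*-t_k\to\infty$. By (10),

$$S_{t^*-n}\le(1+M/2)^{-n}S_{t^*}+o(1).$$

Shift $t^*$ to zero and take a limit. This gives a sequence indexed by $\mathbb Z$ that starts from $(0,\bar A,M)$ at $t=-\infty$. It satisfies (C1)–(C3), (6), (7) and the second inequality in (9), with $A\succeq0$ and $m\ge0$. We now work with this limit and write $S_t=\sum_{i<t}E_i$. This sum decays geometrically as $t\to-\infty$, and

$$0<S:=S_\infty\le\frac{2M}{\kappa b},\qquad m_t+\Gamma E_t\le M.$$

Iterating (C2), with $\Sigma_t=\sum_{i<t}z_iz_i^\top$, gives

$$(1-CM)\big(\bar A+(b-\epsilon)\Sigma_t\big)\preceq A_t\preceq(1+CM)\big(\bar A+(b+\epsilon)\Sigma_t\big).\tag{11}$$

For $t<0$, (10) gives $|u_t|\le|x_t|$ and $S_t\le2|x_t|^2/M$. Therefore $x_{t+1}=-(1+M)x_t+O_M(|x_t|^2)$. Since $\sum_{t<0}|x_t|<\infty$, the vector $\chi_t=x_t/(-1-M)^t$ has a limit $\chi$ as $t\to-\infty$.

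For $w\perp Z+\mathbb R\chi$, (C1) and (11) give

$$|w\cdot(\chi_{t+1}-\chi_t)|\le C_M(|z_t|+S_t)\sup_{i\le t}|w\cdot\chi_i|.$$

The coefficients are summable near $-\infty$, where $w\cdot\chi_t\to0$. Gronwall's inequality gives $w\cdot z_t=0$ for every $t$. Since $S_0>0$, we have $\chi\ne0$. Thus $x_t$ always lies along the unit vector $v=\chi/|\chi|$, and $A_t$ vanishes on $(Z+\mathbb Rv)^\perp$.

#### Phase two: the size of the catapult

Summing (7) gives

$$\sup_tE_t+\sum_tV_t\lesssim MS\lesssim M^2.\tag{12}$$

We next show that the old modes carry little energy. Put $d_t=u_t^\top\bar Au_t\ge2M|u_t|^2$ and $Y_t=\sum_{i<t}d_i$. Let $\tilde u=(1+m-\bar A)u$ and $B=A-\bar A$. Then $u'$ is $-\tilde u$ plus the projection of $Bz+f$ onto $Z$, and $|\tilde u|^2\le|u|^2-ad/2$.

By (11), $\pm B\preceq C(M\bar A+\Sigma)$. Hence $\|B\|\lesssim M$, $V\lesssim d+ME$, and $|u|_A^2+|\tilde u|_A^2\lesssim d$. Cauchy–Schwarz for the form $M\bar A+\Sigma$ gives

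$$|\tilde u^\top Bz|\lesssim\big(d\,(M+Y/M^2)\big)^{1/2}(ME)^{1/2}.$$

By (C1) and (12), $|\tilde u\cdot f|\lesssim Ed^{1/2}+M^{1/2}d$. Together these yield

$$|u'|^2-|u|^2\le-\tfrac a4d+C(M^2+Y/M)E.$$

Sum this inequality and apply Gronwall's inequality, using $S/M\lesssim1$. We obtain

$$\sum_td_t\lesssim M^2S,\qquad\sum_t|u_t|^2\lesssim MS.\tag{13}$$

In particular, $\Sigma_t=S_tvv^\top+O(M^{3/2})$. For small $\mu_0$, (C3) and (11) now give

$$m_t=M-\kappa bS_t+O(\epsilon M),\qquad v^\top A_tv=bS_t+O(\epsilon M).$$

Sum (6) over $\mathbb Z$. Its left side sums to zero. By (12) and (13), its last two terms sum to $O(M^{3/2}S)$, and

$$\sum_tV_t=\sum_t(v^\top A_tv)E_t+O(M^{3/2}S).$$

Also $\sum_tS_tE_t=S^2/2+O(M^2S)$. It follows that

$$MS-\tfrac12(1+\kappa)bS^2=O(\epsilon MS).$$

Since $S>0$, we get $bS=(1+\rho+O(\epsilon))M$ and $m_\infty=(\rho+O(\epsilon))M$.

Because $1+\rho<2$, (11) shows that $A_\infty$ has rank $k+1$ and smallest nonzero eigenvalue $(1+\rho+O(\epsilon))M$. This exceeds $2m_\infty$ for small $\epsilon$. A diagonal choice of times in the original sequence proves $H_{k+1}$.

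There are $D-1$ catapults. The last starts from $M=(\rho+O(\epsilon))^{D-2}\mu$ and leaves deviation $(1+O(\epsilon))M$. ∎

## B Quadratic regression model dynamics

### B.1 Proof of Lemma 3.1

At a settled point, $j_t=\sqrt{\lambda_0}\prod_{i<t}(1-\zeta_i\omega)$ and $\vartheta_t$ converge to entire functions, with $j_\infty\not\equiv0$. Thus $0<T_\infty(0)<2$. Once $|\zeta_t|$ is small, (2) contracts it geometrically, and the remaining motion of $\vartheta$ is $O(|\zeta_t|)$. This persists for nearby parameters. It gives openness, continuity, and locally uniform geometric convergence.

At an onset point, $2\kappa\le\langle\vartheta_\infty^2\rangle=2-\lambda_0<2$. If $\kappa=0$, then $\vartheta_\infty=cj_\infty$ for some $c$, so $(1-c\omega)j_\infty=\sqrt{\lambda_0}$. Since $j_\infty$ is entire, $c=0$. Then $T_\infty(0)=\tau_\infty=2$, a contradiction.

To construct onset points, use the local coordinates

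$$d=\zeta_1=r(1-\lambda_0),\qquad\xi=\lambda_0(1+r^2)-2$$

near $(1,1)$. Note that $T_1(0)=\tau_1=2+\xi$. Fix a small $d>0$ and let $\xi\in[-2d,0]$. Define

$$h=\zeta/T(0),\quad\hat\vartheta=\vartheta-hj,\quad k=\langle(\sqrt{\lambda_0}+\omega\hat\vartheta)^2\rangle-2,\quad\hat\tau=\lambda_0+\langle\hat\vartheta^2\rangle.$$

With $e=\zeta-h+h'$, equation (2) gives

$$\hat\vartheta'-\hat\vartheta=(-e+h'\zeta\omega)j,\qquad T'(0)e=(T'(0)-T(0))(\zeta-h)+\tfrac12\zeta^2T(1).$$

Consider times $t\ge1$ up to which $|\zeta_t|$ and $\sum_{1\le i<t}\zeta_i^2$ stay below $10d$. The increments of $\hat\vartheta$ are $O(\zeta^2)$. Hence $\vartheta=-1+O(d)$ and $j=1-\omega+O(d)$ in $L^2$. Using $\langle\omega^2\rangle=1$ and $\langle\omega^4\rangle=2$, we find

$$\begin{aligned}
\hat\vartheta'-\hat\vartheta&=\tfrac12\zeta^2(\omega^2-1)+O(d\zeta^2),&k'-k&=-(1+O(d))\zeta^2,\\
\hat\tau'-\hat\tau&=O(d\zeta^2),&\zeta'&=-\zeta\,(1+k-\zeta+O(d^2)).
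\end{aligned}$$

Thus $k^2+\zeta^2-\zeta^3$ changes by $O(d^2\zeta^2)$ per step, and by $O(d^3)$ in total. Initially $k_1=\xi+2d+O(d^2)$. Therefore $|k|,|\zeta|\le3d$ and $\sum\zeta_t^2\le6d$, so the estimates hold forever.

The decreasing sequence $k_t$ has $k_\infty^2=k_1^2+d^2+O(d^3)$. Hence $k_\infty<0$, and the point is settled. Its excess is

$$\mu=\hat\tau_1-2+O(d^2)=\xi+d+O(d^2).$$

This is negative at $\xi=-2d$ and positive at $\xi=0$. Its largest zero is an onset point in the closure of $\{\mu>0\}$. As $d\to0$, (3) gives $\kappa\to1/4$. ∎

### B.2 Rescaling and unstable minima

Replace $z$ by $\eta\sqrt Pz$ and $\theta$ by $\sqrt{\eta P}\theta$. Then the step size is $1$, $|y|=r$, and the NTK is multiplied by $\eta$. The entries of $G$ have variance $\lambda_0/P$, and the off-diagonal entries of $Q_\alpha$ have variance $1/P$.

The next lemma is the usual stable manifold argument (see Ahn et al., 2022), adapted to a fixed starting point.

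**Lemma B.1.** *Almost surely, gradient descent does not converge to a zero-loss point with $\lambda_{\max}>2$.*

*Proof.* For almost every model, the update map is a polynomial whose Jacobian determinant is not identically zero. Preimages of null sets are then null.

At an unstable minimum, split the symmetric derivative of this map into eigenvalues of modulus greater than one and the rest. Take two orbits that stay in a sufficiently small ball around the minimum. The unstable component of their difference cannot exceed the other component, since otherwise it would continue to do so and would grow geometrically. Such orbits therefore start on a Lipschitz graph of positive codimension. Countably many balls cover the unstable minima, so the bad initializations form a null set.

Starting from $\theta$ is equivalent to starting from $0$ with coefficients $(z(\theta),J(\theta),Q)$. This change of coefficients preserves Lebesgue measure. Fubini's theorem finishes the proof. ∎

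### B.3 Uniform approximation by free operators

Let $S_\alpha$ be the symmetric $(P+1)\times(P+1)$ matrix with lower block $Q_\alpha$, border $G_\alpha/\sqrt{\lambda_0}$, and an independent $N(0,2/P)$ corner. These are independent GOE matrices. Let $\Omega$ be the first basis vector, and set

$$\Pi=I-\Omega\Omega^\top,\qquad S_w=\sum_\alpha w_\alpha S_\alpha,\qquad L_w=\Pi S_w,\qquad x=\sqrt{\lambda_0}\,\Omega+\theta.$$

Then $J^\top w=L_wx$, so the NTK $K=K(x)$ satisfies $w^\top Kg=\langle L_wx,L_gx\rangle$. Gradient descent becomes

$$x'=(1-L_z)x,\qquad z'=z-Kz+\tfrac12q,\qquad w\cdot q=\langle L_zx,L_wL_zx\rangle.\tag{14}$$

We compare this with the Fock space model of free semicircular variables (Voiculescu, 1991). Let $\mathcal F=\bigoplus_{n\ge0}(\mathbb R^D)^{\otimes n}$, with unit vector $\Omega$ in degree zero. On $\mathcal F$, define $\ell_wX=w\otimes X$ and $L_w=\Pi(\ell_w+\ell_w^*)$.

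Consider series $p=\sum c\,w_1\cdots w_n$ of noncommuting words, each linear in its letters $w_i\in\mathbb R^D$. Give them the submultiplicative norm

$$\|p\|=\inf\sum|c|\,C_0^n\prod_i|w_i|,$$

where the infimum is over representations. Substituting $L_w$ for $w$ and applying the result to $\Omega$ gives vectors $x(p)\in\mathbb R^{P+1}$ and $X(p)\in\mathcal F$.

**Lemma B.2.** *There is an absolute $C_0$ such that, for $D\le P$ and large $P$, the following holds with probability at least $1-1/P$. For all $p,\tilde p$, we have $|x(p)|,|X(p)|\le\|p\|$ and*

$$|\langle x(p),x(\tilde p)\rangle-\langle X(p),X(\tilde p)\rangle|\le\delta\|p\|\|\tilde p\|.$$

*Proof.* Let $\|S\|=\sup_{|w|=1}\|S_w\|$. A net argument gives $\mathbb P(\|S\|>C+t)\le e^{-P(1+ct^2)}$. In particular, $\mathbb E\|S\|^{2n}\le C^{2n}$ for $n\le P$.

Fix unit letters and put $\mathcal M=\langle\Omega,S_{w_1}\cdots S_{w_n}\Omega\rangle$. By orthogonal invariance, its mean is the expected normalized trace of the word. Gaussian integration by parts gives

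$$\mathbb E\mathcal M=\sum_{i\ge2}(w_1\cdot w_i)\,\mathbb E\Big[\tfrac{P+1}P\operatorname{tr}U_i\operatorname{tr}V_i+\tfrac1P\operatorname{tr}U_i^\top V_i\Big].$$

Here $U_i$ is the subword strictly between positions $1$ and $i$, and $V_i$ is the subword after position $i$. The Gaussian Poincaré inequality bounds the covariance of their traces by $C^n/P$. The means therefore satisfy the recursion for non-crossing pairings up to $C^n/P$. The corresponding moments $\mathcal M_{\mathcal F}$ of $\ell_w+\ell_w^*$ satisfy it exactly. Induction gives $|\mathbb E\mathcal M-\mathcal M_{\mathcal F}|\le C^n/P$, with a larger $C$.

On $\{\|S\|\le C\}$, $\mathcal M$ is $C^n/\sqrt P$-Lipschitz in the underlying standard Gaussians. Apply concentration to a Lipschitz extension, whose mean differs from $\mathbb E\mathcal M$ by at most $C^ne^{-cP}$. On that set we obtain $|\mathcal M-\mathcal M_{\mathcal F}|\le C^n\delta$, except with probability $2e^{-4n(D+\log P)}$.

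Take a union bound over $n\le P$ and over letters in a $1/2$-net of size $5^D$. Multilinearity extends the bound to all unit letters, at a cost of $2^n$. For $n>P$, the bound follows from $\|S\|\le C$ after enlarging the constant. Finally, expanding each $\Pi$ writes an inner product of words of total length $n$ as at most $2^n$ products of these moments. Enlarge $C_0$ and sum over words. ∎

The lemma is uniform in the letters, so they may be the actual residuals. From here on, the argument is deterministic.

### B.4 Reduction to a cascade

Let $v=y/|y|$. Identify the closed span of $\{v^{\otimes n}:n\ge1\}$ with $L^2$ of the semicircle law, using its orthonormal polynomials. Then $v$ is the function $1$, and $L_v$ acts on this span as multiplication by $\omega$. For $X=\sqrt{\lambda_0}\Omega+\vartheta$ and $w\perp v$,

$$L_vX=\sqrt{\lambda_0}+\omega\vartheta,\qquad L_wX=\ell_wX,\qquad L_w^2X=\ell_w^2X+|w|^2\vartheta.\tag{15}$$

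So (14), evaluated in $\mathcal F$, reduces to (2). By Lemma B.2 and induction, $z_t=\zeta_tv+O_t(\delta)$ at each fixed time.

Stars denote limits of (2) at the chosen onset point. Thus $|X_*|^2=2$, and the kernel of $X_*$ is $K_*=2I-(2-T_*)vv^\top$, with $T_*=T_\infty(0)$. Implied constants below depend only on this point.

**Lemma B.3.** *Take $b=2$, $a=T_*/2$ and $\kappa$ from (3). For every $\epsilon>0$ there are $C,s$ and a neighborhood of the onset point with the following property. For all sufficiently large $t_0$, and then all sufficiently small $\delta$, the variables in (18) form an $(\epsilon,C,s)$-cascade from time $t_0$ on.*

*Proof.* **Step 1: remove the oscillation.** Put

$$p_t=\sqrt{\lambda_0}(1-z_{t-1})\cdots(1-z_0),\qquad h_t=K_t^{-1}z_t,\qquad\hat p_t=(1-h_t)p_t.$$

Let $x_t,\hat x_t$ and $X_t,\hat X_t$ be their evaluations. The point $\hat x_t$ is one Gauss–Newton step from the iterate. It plays the role of the gradient flow solution in Kreisler et al. (2023). With $e=z-h+h'$, (14) gives

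$$\hat p'-\hat p=(-e+h'z)p,\qquad K'e=(K'-K)(z-h)+\tfrac12q.\tag{16}$$

The sums $\sum|\zeta_t|$ are locally bounded, so $\|\hat p_{t_0}\|\lesssim1$. While $\|p\|$ and $\|K^{-1}\|$ are bounded and $z$ is small, (16) gives

$$|e|+\|\hat p'-\hat p\|\lesssim E.\tag{17}$$

Fix a small $\epsilon_1$, then take $s$ and the neighborhood small. Use (17), $p=(1-h)^{-1}\hat p$ and Lemma B.2 inductively. Whenever $\sum_{i=t_0}^tE_i\le s$, we find $\|p_t\|\lesssim1$, and each of

$$|z|,\quad\delta,\quad|X-X_*|,\quad|\hat X-X_*|,\quad\|K-K_*\|$$

is $O(\epsilon_1)$ at times $t$ and $t+1$. All remaining estimates concern these times.

From now on, enlarge $\delta$ by a factor depending on $t_0$, so that it also bounds the errors relative to (2) at time $t_0$. Define

$$m_t=|\hat X_t|^2+\Lambda\delta-2,\qquad A_t=(2+m_t)I-K(\hat x_t).\tag{18}$$

Also let

$$H_t=vv^\top+\delta I+\sum_{t_0\le i<t}z_iz_i^\top.$$

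For a large constant $\Lambda$, (15) gives $A_{t_0}\asymp H_{t_0}$ as quadratic forms.

**Step 2: unused directions stay unused.** Fix a unit vector $w$, and write $g_w=g\cdot w$ for $g\in\mathbb R^D$. In an orthonormal basis containing $w$, let $N_i(X)$ be the norm of the part of $X$ on words with at least $i$ letters $w$. The operator $L_w$ changes this count by one, while $L_g$ preserves it for $g\perp w$. Consequently

$$\begin{aligned}
N_1(L_gX)&\le2|g|N_1(X)+2|g_w||X|,\\
N_2(L_gX)&\le2|g|N_2(X)+2|g_w|N_1(X),\\
|\langle L_wX,Y\rangle|&\le2|X|N_1(Y)+2N_1(X)|Y|.
\end{aligned}\tag{19}$$

Expanding $L=\Pi(\ell+\ell^*)$ also gives

$$\begin{aligned}
\langle L_wX,L_gX\rangle&=g_w|X|^2+O(|g||X|N_1(X)),\\
|L_wX|^2-|X|^2&=2\langle\ell_w^2X,X\rangle+|\Pi\ell_w^*X|^2.
\end{aligned}\tag{20}$$

Define

$$n^2=N_1(\hat X)^2+N_2(\hat X)+\delta,\qquad\nu=n+|z_w|,\qquad\beta=|z_w|+|z|n.$$

Then $|z|\nu\le\beta\le\nu$. Apply (19) to $X=\hat X+L_hX$, and (20) to $Kh=z$. Absorbing the terms that carry a small factor $|z|$ gives

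$$N_1(X)\lesssim\nu,\qquad N_2(X)\lesssim\nu^2,\qquad h_w=z_w/|X|^2+O(|z|\nu).$$

For $g\in\{z,h\}$, it follows that $N_1(L_gX)\lesssim\beta$ and $N_2(L_gX)\lesssim\beta\nu$.

By (16), $w^\top K'e$ is a sum of inner products, each containing $L_w$ and at least two letters from $\{z,h\}$. The last line of (19) bounds each by $O(|z|\beta)$. The error from Lemma B.2 is $O(\delta E)$, which obeys the same bound. By (20), $|(K'-|X'|^2)w|\lesssim\nu$. Therefore

$$|e_w|\lesssim|z|\beta,\qquad h'_w=-\big(\tfrac12+O(\epsilon_1)\big)z_w+O(|z|\nu).\tag{21}$$

For the increment $\Delta=\hat X'-\hat X=(-L_e+L_{h'}L_z)X$, (19) now gives $N_1(\Delta)\lesssim|z|\beta$ and $N_2(\Delta)\lesssim\beta^2$. Hence

$$n'^2\le(1+CE)n^2+Cz_w^2.$$

Applying (19) along (2), with $\sum|\zeta_t|\lesssim1$, gives $n_{t_0}^2\lesssim v_w^2+\delta$. By Gronwall's inequality,

$$n_t^2\lesssim w^\top H_tw.\tag{22}$$

**Step 3: conditions (C0) and (C2).** By (17), (20) and Lemma B.2,

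$$w^\top(A'-A)w=-2\langle\hat X,(\ell_w^*)^2\Delta\rangle+O(|z|\nu\beta).$$

For any $g$ and $Y$,

$$\ell_w^*L_gY=g_wY+O(|g|N_1(Y)),\qquad(\ell_w^*)^2L_gY=g_w\ell_w^*Y+O(|g|N_2(Y)).$$

Thus $(\ell_w^*)^2\Delta=h'_wz_wX+O(|z|\nu\beta)$. Using (21) and $|X_*|^2=2$,

$$w^\top(A'-A)w=(2+O(\epsilon_1))z_w^2+O(|z|\,n\,|z_w|+En^2).$$

For small $\epsilon_1$, (22) and Young's inequality give

$$\pm(A'-A-2zz^\top)\preceq\epsilon zz^\top+C_\epsilon EH.$$

We may assume $\epsilon\le1$. Summing, with $C_\epsilon s$ small, yields

$$A_t\asymp H_t.\tag{23}$$

This proves (C2) and positivity of $A$. The upper bound in (C0) follows from $K(\hat x)=K_*+O(\epsilon_1)$.

**Step 4: condition (C1).** Assume $z\ne0$, since otherwise $f=0$. By (14) and (18),

$$w\cdot f=-\langle L_wL_hx,L_zx\rangle-\langle L_wx,L_zL_hx\rangle+\langle L_wL_hx,L_zL_hx\rangle+\tfrac12\langle L_zx,L_wL_zx\rangle.$$

As in Step 2, this is $O(|z|\beta)$. For $w\perp z$, (22) and (23) therefore give $|w\cdot f|\lesssim E|w|_A$.

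Now take $w=z/|z|$ and evaluate in $\mathcal F$. Replace $h$ by $z/|X|^2$, and replace $X$ by its part with no letter $w$. These changes cost $O(E\nu)$. The terms with three letters then vanish by parity, and the term with four letters is $O(|z|^3)$. Hence

$$|w\cdot f|\lesssim E\nu\lesssim|z|(V^{1/2}+E).$$

Finally, write a general $w$ as $(w\cdot z)z/E+w^\perp$. Since $E|w^\perp|_A\le E|w|_A+|w\cdot z|V^{1/2}$, the two bounds imply (C1).

**Step 5: condition (C3).** Write $\approx$ for equality up to $O(\epsilon_1E+|z||z_v|)$. In expressions quadratic in $z$, we may replace $X$ by $X_*$, assume $z\perp v$, and put $h=z/2=-h'$. Then (15) and (16) give

$$T_*e_v\approx-\tfrac12\langle L_vX_*,L_z^2X_*\rangle\approx-\tfrac12E\langle\vartheta_*j_*\rangle.$$

Therefore

$$m'-m\approx2\langle X_*,\Delta\rangle\approx-2e_v\langle\vartheta_*j_*\rangle-E\langle\vartheta_*^2\rangle\approx-2\kappa E.$$

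By (23), $z_v^2\lesssim V$. Young's inequality gives (C3). ∎

### B.5 Proof of Theorem 3.2

Apply Lemma B.3 with a sufficiently small multiple of $\epsilon$. Take $\mu_0$ from Theorems 2.1 and 2.2. Shrink $U$ so that $2|\mu|\le\min(\mu_0,\tau_\infty-T_\infty(0))$ on it.

On $\mathcal K\subset U\cap\{\mu>0\}$, the excess is bounded below. Choose $t_0$ large and then $\delta_0$ small. Then $m_{t_0}\in[\mu/2,2\mu]$, while

$$E_{t_0}+R_{t_0}\lesssim\zeta_{t_0}^2+\delta$$

is as small as we wish. Theorem 2.1 applies. By (17), $\hat x_t$ converges. Since $z_t\to0$, the iterates converge to the same point, which has zero loss.

The final kernel is $(2+m_\infty)I-A_\infty$, with $m_\infty\ge0$. By (23), the trace of $A_\infty$ is $O(1+D\delta)$. Together with Lemma B.1, this proves (4).

To prove (5), consider any sequence of instances with $\delta\to0$ and convergent $(\lambda_0,r)$. If $D\to\infty$, then (5) follows from (4). Otherwise pass to a subsequence with $D$ fixed. At each fixed time, the dynamics converge to (2). A diagonal choice of times therefore gives

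$$(z,A,m)\to\big(0,\ (\tau_\infty-T_\infty(0))vv^\top,\ \mu\big).$$

Lemma B.1 supplies stability of the limits, and Theorem 2.2 gives (5).

Suppose instead that $\mu<0$ on $\mathcal K$. At a large fixed time, the residual is arbitrarily small and the kernel is close to one with eigenvalues $T_\infty(0)<\tau_\infty<2$. From then on, (14) contracts $z$ geometrically, and the remaining change in the kernel is proportional to that residual. Letting $\delta\to0$ and then increasing the fixed time gives deviation $|\mu|+o(1)$. ∎

## C Proof of Theorem 4.1

Rescale the weights by $\sqrt\eta$, and put $B=WW^\top$ and $\sigma=|g|^2$. The updates $W'=W-zg^\top$ and $g'=g-W^\top z$ give

$$z'=(1-\sigma+E-B)z,\qquad B'=B-(2-\sigma)zz^\top,\qquad\sigma'=\sigma-2E+z^\top Bz.$$

Fix $0<\iota\le\mu_1$. Set $\beta=b(1+\sqrt\alpha)^2+\iota$, $A=\beta I-B$ and $m=\beta+\sigma-2$. Then, exactly,

$$z'=-(1+m-A)z+Ez,\qquad A'=A+(\beta-m)zz^\top,\qquad m'=m-(2-\beta)E-V.$$

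The largest eigenvalue of the Wishart matrix $B_0$ tends to $b(1+\sqrt\alpha)^2$, so $A_0\succ0$ with probability tending to one. For small $s$ and $\mu_1$, these equations form an $(\epsilon_0,1,s)$-cascade with $\kappa=(2-b)/b\in(0,1)$ and $a=(2-b)/2$.

Given $W_0$, the residual $z_0$ is Gaussian with covariance $b'B_0/N$. The Marchenko–Pastur law $\pi_\alpha$ of mean one satisfies

$$\int\frac{x}{(1+\sqrt\alpha)^2-x}\,d\pi_\alpha(x)=\frac1{\sqrt\alpha}.$$

Hence, in probability,

$$m_0\to\mu+\iota,\qquad E_0\to bb'\alpha,\qquad R_0\le b'\sqrt\alpha+o(1).$$

We have $bb'\le b(2+\mu-b)<2$ and $2\sqrt\alpha\le\mu$. Theorem 2.1 therefore applies when $\mu_1<\mu_0/2$. Thus $z_t\to0$, $m_\infty\ge0$ and $\sum E_t\lesssim1$.

The weights stay bounded because $B$ and $\sigma$ converge. The kernel is at least $\sigma I\succeq(2-\beta)I$. For $\theta=(W,g)$, the computation in (16) shows that $\theta-J^\top K^{-1}z$ has increments $O(E)$, so the weights converge. The first two paragraphs of the proof of Lemma B.1 give $\lambda_{\max}\le2$ almost surely.

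Finally, $A_\infty\preceq A_0+2\sum_tz_tz_t^\top$. Averaging over the top $k$ eigenvectors of $B_0$ gives

$$0\le2-\lambda_{\max}\le\lambda_{\min}(A_\infty)\le\beta-\lambda_k(B_0)+C/k.$$

For fixed $k$, $\lambda_k(B_0)\to b(1+\sqrt\alpha)^2$. Let $N\to\infty$, then $k\to\infty$ and $\iota\to0$. ∎
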